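\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Average-Case Expectation Propagation Free Energy is Asymptotically
Exact for Dyadic Hadamard and Fourier Models with Random Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

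\begin{document}
\maketitle

\begin{abstract}
Opper, Paquet and Winther asked for a theory of Expectation Propagation (EP)
for data that are drawn from the model itself. We give one for Gaussian factors
that are diagonal in the Walsh--Hadamard or discrete Fourier basis of size
$N=2^\ell$ and have i.i.d.\ bounded eigenvalues. The sites are i.i.d.\ with
finite second moment, and are phase invariant in the Fourier case. They need
not be log-concave, and the signal-to-noise ratio is arbitrary. We prove that
the expected log partition function per site converges monotonically to the
value given by the average-case EP free energy. This establishes the replica
formula for randomly subsampled Hadamard and Fourier measurements of such
signals. With finite fourth moments, and away from phase transitions, we also
obtain the minimum mean squared error. Under the same conditions in the
Hadamard case, the posterior mean defines an approximate fixed point of EP with
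a shared site precision, whose marginals and log partition function are correct
to leading order. An Ising example shows that the statement about the partition
function fails for atypical data.
\end{abstract}

\section{Introduction}

Expectation Propagation \citep{minka01,opper05} replaces the non-Gaussian terms
of a posterior by Gaussian ones, which are tuned until certain moments agree.
Its usual justification in large systems is a cavity argument: each variable
feels the others through a field that ought to be Gaussian \citep{opper01}.
Whether the field really is Gaussian depends on the data as well as on the
couplings. \citet{opw13} computed corrections to EP, and found them to be large
when the observations were implausible under the prior. They conjectured that
the accuracy of EP is tied to the data being typical for the model, and asked
for an average-case theory.

Statistical physics predicts what such a theory should say. For a linear model
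with independent latent variables, the replica method gives a formula for the
free energy which depends on the design only through its spectrum
\citep{takeda06,tulino13}. Its stationarity conditions are the averaged EP
equations. The formula has been proved for Gaussian designs
\citep{reeves19,barbier20}, for certain products of random matrices
\citep{barbier18}, and for rotationally invariant designs at high temperature
\citep{li24}; see \citet{fan26} for the related orthogonally invariant spin
glass. In all these ensembles the eigenvectors are random.

The designs that are used for large problems have fixed eigenvectors, because
they have to be applied by a fast transform. Experiments suggest that randomly
subsampled Hadamard and Fourier matrices behave like random ones
\citep{donoho09}. Universality results of this kind are known for message
passing iterations and for convex estimators \citep{dudeja23,dudeja24,wang24}.
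For conditionally Gaussian signals the question belongs to random matrix theory
\citep{tulino10}. These results do not determine the posterior under a general
prior, which may have a first order phase transition, and may then be far from
anything that message passing finds.

We prove the formula for these two transforms at every noise level. The size is
a power of two, the spectrum is i.i.d.\ and bounded, and the sites are i.i.d.\
with finite second moment (and phase invariant for the Fourier transform). To
our knowledge this is the first proof for a fixed transform and general priors.
The Gaussian cavity is derived from the recursion that makes the transforms
fast.

The proof borrows several ideas. Extracting structure from a bounded monotone
quantity along a butterfly recursion is in the spirit of polarization
\citep{arikan09}. Obtaining Gaussianity from the sum and difference of two
copies follows \citet{geng14}. The combination of symmetry with influence
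inequalities is that of \citet{kudekar17}, and perturbing by a few extra
observations goes back to \citet{montanari08}. \citet{chen22} use convexity to
identify a limiting free energy from an equation that holds almost everywhere.

\subsection{Overview}

Section~\ref{sec:model} defines the models. Section~\ref{sec:ep} describes EP,
states the three theorems, and applies them to an Ising model.
Section~\ref{sec:doubling} shows that doubling the size of the model cannot
decrease the information per site. Section~\ref{sec:cavity} deduces that the
cavity distributions become Gaussian, and Section~\ref{sec:formula} turns this
into the free energy. One step that is needed only for the Fourier transform is
in Appendix~\ref{app:fourier}. The mean squared error is treated in
Appendix~\ref{app:mmse}, and the marginals in Appendix~\ref{app:marginals}.

\section{Latent Variable Models with a Random Spectrum}\label{sec:model}

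Let $N=2^\ell$. Each latent variable $x_n$ lies in $\mathbb{R}^\kappa$, and
$\hat\x=\U\x$ is one of two transforms.
\begin{itemize}
\item \emph{Hadamard case.} Here $\kappa=1$ and
$U_{kn}=N^{-1/2}(-1)^{k\cdot n}$, for $k,n\in\mathbb{F}_2^\ell$.
\item \emph{Fourier case.} Here $\kappa=2$, we identify $\mathbb{R}^2$ with
$\mathbb{C}$, and $U_{kn}=N^{-1/2}\exp(-2\pi\mathrm{i}kn/N)$, for
$k,n\in\mathbb{Z}_N$.
\end{itemize}
The \emph{sites} $t_n$ are i.i.d.\ random probability measures on
$\mathbb{R}^\kappa$, with a law that does not depend on $N$. A single fixed
prior is a special case. Given the sites, the $x_n\sim t_n$ are independent,
and we assume $\E|x_n|^2<\infty$. In the Fourier case we also assume
\emph{phase invariance}: the law of the random measure $t_n$ is unchanged by
rotations of the plane. This holds for circularly symmetric priors, and for any
prior once each coordinate is multiplied by a known, uniformly random phase.

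The precisions $d_k$ are drawn independently from a law $\mu$ on a bounded
interval $[0,\bar d]$, and we observe
\[
y_k=\sqrt{d_k}\,\hat x_k+z_k ,
\]
with independent standard Gaussian $z_k\in\mathbb{R}^\kappa$. Write
$\B=\mathrm{diag}(\bd)^{1/2}\U$, and let $Y=(\bt,\bd,\y)$ denote the data. The
posterior is the Gaussian latent variable model
\begin{equation}\label{eq:model}
p(\x)=\frac1Z\prod_n t_n(x_n)\,f_0(\x),\qquad
f_0(\x)=\exp\Big\{-\tfrac12|\y-\B\x|^2\Big\}.
\end{equation}

With $\mu=(1-\alpha)\delta_0+\alpha\delta_\beta$, a random fraction $\alpha$ of
the coefficients is measured at signal-to-noise ratio $\beta$. A sparse prior
then gives compressed sensing. The prior
$t_n=\frac12(\delta_{-1}+\delta_1)$ gives an Ising model with couplings
$-\B^T\B$ and field $\B^T\y$. If $\mu$ has no atom at zero, we may instead read
$\x$ as observation noise. Equation~(\ref{eq:model}) is then regression with a
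stationary Gaussian process of power spectrum $1/d_k$, under uniform or any
other noise with finite variance.

\section{Expectation Propagation}\label{sec:ep}

We use EP with one precision $1/v$ shared by all sites, a form of expectation
consistent inference \citep{opper05} that is also known as vector approximate
message passing \citep{rangan19}. In the Hadamard case it approximates $t_n$ by
$g_n(x)=\exp\{(c_nx-x^2/2)/v\}$, and $p$ by the Gaussian
$q=Z_q^{-1}f_0\prod_ng_n$. The mean $\m$ of $q$ and its marginal variance
$e_N$, which is the same for every site, satisfy
\begin{equation}\label{eq:q}
\bc=\m-v\B^T(\y-\B\m),\qquad e_N=\frac1N\sum_k\frac{v}{1+d_kv}.
\end{equation}
The tilted marginals $q_n(x_n)=Z_n^{-1}q(x_n)t_n(x_n)/g_n(x_n)$ are
\begin{equation}\label{eq:tilted}
q_n(x)\propto t_n(x)\,\mathrm{e}^{-\gamma_N(x-r_n)^2/2},\qquad
\gamma_N=\frac1{e_N}-\frac1v,\qquad \br=\m+\frac{\B^T(\y-\B\m)}{\gamma_N}.
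\end{equation}
At a fixed point each $q_n$ has mean $m_n$, and the variances of the $q_n$
average to $e_N$. The approximation to $Z$ is $Z_\EP=Z_q\prod_nZ_n$, and
completing squares gives
\begin{align}
\log Z_\EP={}&\sum_n\log\int\mathrm{e}^{-\gamma_N(x-r_n)^2/2}\,t_n(\dd x)
+\frac{\gamma_N}2|\br-\m|^2\nonumber\\
&-\frac12|\y-\B\m|^2-\frac12\sum_k\log\big(e_N(d_k+1/v)\big).\label{eq:zep}
\end{align}
The correction factor studied by \citet{opw13} is $R=Z/Z_\EP$.

\subsection{The Average-Case Free Energy}

The cavity argument suggests that $r_n$ behaves like the output of a
\emph{scalar model}, in which $x\sim t$ is observed as $r=x+z/\sqrt\gamma$. For
either value of $\kappa$, let
\[
i(\gamma)=I(x;r\mid t),\qquad
e(\gamma)=\kappa^{-1}\E\big|x-\E[x\mid t,r]\big|^2 .
\]
For $\gamma>0$ we have the standard identities \citep{guo05,payaro09}
\begin{equation}\label{eq:immse}
i'=\frac\kappa2\,e,\qquad
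e'=-\frac1\kappa\,\E\tr\big[\Cov(x\mid t,r)^2\big]\le-e^2 .
\end{equation}
The site variance $v_\gamma=e(\gamma)/(1-\gamma e(\gamma))$ is therefore
finite, continuous and nonincreasing, with $v_0=e(0)$. Let
$L_v(s)=\frac\kappa2\log(1+sv)$. The \emph{average-case EP free energy} is
\begin{equation}\label{eq:F}
F(\gamma)=i(\gamma)+\int L_{v_\gamma}\,\dd\mu-L_{v_\gamma}(\gamma)
=i(\gamma)+\frac\kappa2\int\log\big(1+(s-\gamma)e(\gamma)\big)\,\mu(\dd s).
\end{equation}
Its derivative is
\[
F'(\gamma)=\frac\kappa2(e'+e^2)\int\frac{s-\gamma}{1+(s-\gamma)e}\,\mu(\dd s).
\]
Equality in Equation~(\ref{eq:immse}) forces all tilts of the sites to have the
same isotropic covariance. The sites are then Gaussian with one fixed variance,
and $F$ is constant. In every other case $e'+e^2<0$. If also
$\mu\ne\delta_0$, each minimizer of $F$ lies in $(0,\bar d]$ and solves the
averaged moment matching conditions
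\begin{equation}\label{eq:se}
e=\int\frac{v}{1+sv}\,\mu(\dd s),\qquad \frac1e=\gamma+\frac1v ,
\end{equation}
where $e=e(\gamma)$ and $v=v_\gamma$.

We call the model \emph{regular} if $\mu\neq\delta_0$, $\E|x_n|^4<\infty$, and
$F$ has exactly one minimizer. Apart from the Gaussian case above, uniqueness
only excludes phase transitions. Indeed, if all precisions are multiplied by
$\lambda$, then $\min F$ is concave in $\lambda$ and distinct minimizers give
distinct slopes. Uniqueness thus fails for at most countably many $\lambda$.

\subsection{Exactness}

\begin{theorem}\label{thm:free}
In both cases of Section~\ref{sec:model}, $N^{-1}I(\x;\y\mid\bt,\bd)$ is
nondecreasing in $\ell$ and converges to $\min_{\gamma\ge0}F(\gamma)$.
Equivalently,
\[
\frac1N\,\E\log Z\ \searrow\ -\min_{\gamma\ge0}F(\gamma)-\frac\kappa2 .
\]
\end{theorem}

The two forms agree because $Z=(2\pi)^{\kappa N/2}p(\y\mid\bt,\bd)$. In
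particular, the limit is a lower bound on $N^{-1}\E\log Z$ at every size
$N=2^\ell$.

\begin{theorem}\label{thm:mmse}
In both cases, if the model is regular with minimizer $\gamma$, then
\[
N^{-1}\E\big|\x-\E[\x\mid Y]\big|^2\to\kappa\,e(\gamma).
\]
\end{theorem}

\begin{theorem}\label{thm:ep}
Consider a regular model in the Hadamard case, with minimizer $\gamma$. Define
$q$, $q_n$ and $Z_\EP$ by Equations~(\ref{eq:q})--(\ref{eq:zep}), with
$v=v_\gamma$ and $\m=\E[\x\mid Y]$. The following limits hold in probability.
\begin{enumerate}
\item The moments match:
$N^{-1}\sum_n(\langle x\rangle_{q_n}-m_n)^2\to0$ and
$N^{-1}\sum_n\Var_{q_n}(x)-e_N\to0$.
\item The marginals are correct:
$N^{-1}\sum_n(\langle f(x_n)\rangle_p-\langle f\rangle_{q_n})^2\to0$ for every
bounded measurable $f$.
\item The correction is negligible: $N^{-1}\log R\to0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ep} produces an approximate fixed point. It does not assert
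that the EP iteration finds it.

\subsection{Ising Model Example}

For the Ising model of Section~\ref{sec:model},
$i(\gamma)=\gamma-\E\log\cosh(\gamma+\sqrt\gamma z)$ and
$e(\gamma)=1-\E\tanh(\gamma+\sqrt\gamma z)$, and
\[
F(\gamma)=i(\gamma)+\frac\alpha2\log\big(1+(\beta-\gamma)e(\gamma)\big)
+\frac{1-\alpha}2\log\big(1-\gamma e(\gamma)\big).
\]
Take $\alpha=\frac12$. For all but countably many $\beta$,
Theorem~\ref{thm:ep} gives $\log R=o(N)$ when $\y$ is drawn from the model.

Now keep the couplings and set $\y=\mathbf0$. The posterior means are zero and
the variances are one. EP reproduces both at an exact fixed point, with
$\bc=\mathbf0$ and $v$ chosen so that $e_N=1$. With probability tending to one,
$1\le v\le2+o(1)$, so Equation~(\ref{eq:zep}) gives
$\log Z_\EP\le-\frac N4\log(\beta/2)+o(N)$. On the other hand, a Walsh function
with $d_k=0$ is a spin configuration with $f_0=1$, so $Z\ge2^{-N}$. Hence
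\[
\log R\ge\frac N4\log\frac\beta{32}-o(N).
\]
For $\beta>32$ the accuracy of $Z_\EP$ on these couplings therefore does depend
on the data being typical, as \citet{opw13} anticipated.

\section{Doubling the Model}\label{sec:doubling}

The proof of Theorem~\ref{thm:free} studies the information as a function of
the spectral law $\mu$. It has four steps.
\begin{enumerate}
\item When its precisions are equal in pairs, a model of size $2N$ splits into
two models of size $N$. Making the precisions independent can only add
information, so the information per site has a limit $\phi(\mu)$.
\item The gain must tend to zero. The sum and difference of two independent
cavity variables are then nearly independent, which makes them nearly Gaussian.
\item The gradient of $\phi$ is consequently confined to the curve
$v\mapsto L_v$, and this forces $\phi$ to be concave.
\item At point masses $\phi$ is known. Together with the concavity and the form
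of the gradient, this determines $\phi$.
\end{enumerate}

\subsection{Information as a Function of the Spectrum}\label{sec:basic}

For fixed $\bd$ let $\cI(\bd)=I(\x;\y\mid\bt)$, and put
$\phi_\ell(\mu)=N^{-1}\E\,\cI(\bd)$. The chain rule and
Equation~(\ref{eq:immse}) give
\begin{equation}\label{eq:partial}
\frac{\partial\cI}{\partial d_k}
=\frac12\,\E\big|\hat x_k-\E[\hat x_k\mid\bt,\y]\big|^2\in[0,\kappa v_0/2].
\end{equation}
This error is nonincreasing in every $d_l$. We record three consequences.

First, $\phi_\ell$ is Lipschitz in the Wasserstein distance $W_1$, uniformly in
$\ell$. As $\U$ is unitary, $\phi_\ell(\delta_\gamma)=i(\gamma)$.

Second, fix a set of frequencies. Let $h(\mathbf a)$ be the increase in $\cI$
when their precisions are raised from zero to $\mathbf a$, with all other
precisions held fixed. Then $h$ is \emph{submodular}: its mixed differences in
distinct coordinates are nonpositive. Suppose the other precisions lie between
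a lower and an upper configuration, for which the increases are $h^-$ and
$h^+$. Then
\begin{equation}\label{eq:sandwich}
h^+\le h\le h^-,\qquad\text{and $h^--h^+$ is nondecreasing in $\mathbf a$.}
\end{equation}

Third, the derivative of $\phi_\ell$ at $\mu$ in the direction $\nu-\mu$ is
$\int G_\ell(s;\mu)\,(\nu-\mu)(\dd s)$, where
\[
G_\ell(s;\mu)=\frac1N\sum_k\E\big[\cI|_{d_k=s}-\cI|_{d_k=0}\big].
\]
A second derivative along two directions that both move mass upwards is a sum
of averaged mixed differences of $\cI$, and is nonpositive. In particular
$\phi_\ell$ is concave on any segment whose ends are stochastically ordered.

The function $G_\ell$ describes a cavity on the frequency side. Let $K$ be a
uniformly random frequency, and let the \emph{cavity law} $P$ be the
conditional law of $\hat x_K$ given all data except $y_K$. Write
$J_s(P)=I(X;\sqrt sX+z)$ for $X\sim P$. Then $G_\ell(s;\mu)=\E J_s(P)$.

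\subsection{Tied and Independent Precisions}

Until Section~\ref{sec:tangent} we fix a finite set $T\subset[0,\tau]$ that
contains $0$ and $\tau$, where $\tau>0$. We take $\mu$ in the interior of the
simplex $\Delta$ of laws on $T$, and write $\mu_*$ for its smallest mass.

\begin{lemma}\label{lem:gap}
Let $h:T^m\to\mathbb R$ be submodular, and let $a_1,\dots,a_m$ be independent
with law $\mu$. For every $\rho\in T^{m-2}$,
\[
\E h(a_1,\dots,a_m)-\E h(a_1,\dots,a_1)\ge
\mu_*^m\big[h(\tau,0,\rho)+h(0,\tau,\rho)-h(0,0,\rho)-h(\tau,\tau,\rho)\big]
\ge0 .
\]
\end{lemma}

\begin{proof}
Among all laws with given marginals, the comonotone one minimizes the mean of a
submodular function \citep{tchen80}. Starting from $\mu^{\otimes m}$, remove
mass $\mu_*^m$ from each of $(\tau,0,\rho)$ and $(0,\tau,\rho)$, and add it to
each of $(0,0,\rho)$ and $(\tau,\tau,\rho)$. The marginals are unchanged, so
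the mean of $h$ is still at least $\E h(a_1,\dots,a_1)$.
\end{proof}

A transform of size $2N$ is computed from two transforms $\hat\x,\hat\x'$ of
size $N$. They act on the two halves of the signal in the Hadamard case, and on
its even and odd samples in the Fourier case. The coefficients come in pairs
\begin{equation}\label{eq:butterfly}
\frac{\hat x_k+\omega_k\hat x_k'}{\sqrt2},\qquad
\frac{\hat x_k-\omega_k\hat x_k'}{\sqrt2},\qquad |\omega_k|=1,
\end{equation}
where $\omega_k=1$ in the Hadamard case. Call a pair \emph{tied} if its members
share one precision drawn from $\mu$. Observing a tied pair is equivalent, by
an orthogonal change of variables, to observing $\hat x_k$ and $\hat x_k'$ at
that precision.

Let each pair independently receive two independent precisions with probability
$\theta$, and be tied otherwise. Let $\Phi(\theta)$ be the expected
information, so that $\Phi(0)=2N\phi_\ell(\mu)$ and
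$\Phi(1)=2N\phi_{\ell+1}(\mu)$. With $h_k$ the increase due to pair $k$,
Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:gain}
\Phi'(\theta)=\sum_k\E\big[h_k(a_1,a_2)-h_k(a_1,a_1)\big]
\ge\mu_*^2\,N\,C_\ell(\theta)\ge0,
\end{equation}
where
\[
C_\ell(\theta)=\frac1N\sum_k\E\big[h_k(\tau,0)+h_k(0,\tau)-h_k(\tau,\tau)\big].
\]
Hence $\phi_{\ell+1}\ge\phi_\ell$. By the Lipschitz property this extends to
every boundedly supported $\mu$. The sequence is bounded, so it increases to a
limit $\phi$, which is also Lipschitz.

The bracket in $C_\ell$ is the mutual information between observations of the
two members of pair $k$ at precision $\tau$, given all other data. At
$\theta=0$ the two halves of the model are independent given $\bd$. Let $P$ and
$P'$ be the cavity laws of $\hat x_K$ and $\omega_K\hat x_K'$. They are i.i.d.\
given $(K,\bd)$, by phase invariance in the Fourier case, and
\begin{equation}\label{eq:sumdiff}
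C_\ell(0)=\E\,I(W+W';W-W').
\end{equation}
Here the information is computed for fixed $(P,P')$, with
$W=\sqrt\tau X+z$ and $W'=\sqrt\tau X'+z'$, where $X\sim P$, $X'\sim P'$, $z$
and $z'$ are independent.

\section{Gaussian Cavities}\label{sec:cavity}

Use the masses $\mu(s)$, $s\in T\setminus\{0\}$, as coordinates on $\Delta$.
The partial derivative $\partial_s$ is then taken in the direction
$\delta_s-\delta_0$, and $\partial_s\phi_\ell(\mu)=G_\ell(s;\mu)$.

\begin{proposition}\label{prop:gradient}
For almost every $\mu\in\Delta$ there is a $v\in[0,v_0]$ such that
$\partial_s\phi(\mu)=L_v(s)$ for all $s\in T\setminus\{0\}$.
\end{proposition}

The proof occupies this section. Define
\[
f_k(\bd)=\cI|_{d_k=\tau}-\cI|_{d_k=0},\qquad
\iota_{kl}=\E\big[f_k|_{d_l=0}-f_k|_{d_l=\tau}\big]\quad(l\ne k).
\]
Then $0\le f_k\le b:=L_{v_0}(\tau)$, the function $f_k$ is nonincreasing, and
$\iota_{kl}=\iota_{lk}\ge0$.

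The function $\cI$ has many symmetries. In the Hadamard case, an invertible
linear map of $\mathbb F_2^\ell$ permutes the sites, and so preserves their
joint law. Hence $\cI$ is invariant under $\mathrm{GL}(\ell,\mathbb F_2)$
acting on frequencies, an action that is doubly transitive on the nonzero ones.
In the Fourier case $\cI$ is invariant under $k\mapsto ak+j$ for odd $a$. The
multiplication permutes the sites, and the shift rotates each of them by a
phase.

In both cases the frequencies form at most two orbits. Let
$\Lambda_\ell=\max_k\sum_l\iota_{kl}$. Since
$\sum_l\iota_{kl}=-\partial_\tau\E f_k$, the integral of $\Lambda_\ell$ over
$\Delta$ is bounded uniformly in $\ell$. By Fatou's lemma and Rademacher's
theorem, almost every $\mu$ has the following two properties: $\phi$ is
differentiable at $\mu$, and $\Lambda_\ell(\mu)$ is bounded along a
subsequence. We fix such a $\mu$ and work along that subsequence. Because
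$\phi_\ell$ is concave in each coordinate,
\begin{equation}\label{eq:gradconv}
G_\ell(s;\mu)\to\partial_s\phi(\mu).
\end{equation}

\subsection{The Gain from Doubling Vanishes}\label{sec:stability}

Equation~(\ref{eq:gain}) shows that $C_\ell(\theta)$ is small for most
$\theta$. We need it to be small at $\theta=0$.

Let $S$ contain each frequency independently with probability $\epsilon$. Form
$\bd^-$ and $\bd^+$ from $\bd$ by setting the precisions in $S$ to $0$ and to
$\tau$ respectively. Their entries are i.i.d.\ with laws
$\mu^-=(1-\epsilon)\mu+\epsilon\delta_0$ and
$\mu^+=(1-\epsilon)\mu+\epsilon\delta_\tau$. Put
\[
O_\ell(\epsilon)=\frac1N\sum_k\E\big[f_k(\bd^-)-f_k(\bd^+)\big]
=\partial_\tau\phi_\ell(\mu^-)-\partial_\tau\phi_\ell(\mu^+).
\]
Write $\zeta=\delta_\tau-\delta_0$. For small $\epsilon$, concavity along
$\zeta$ gives
\[
\epsilon\,O_\ell(\epsilon)\le
\big[\phi_\ell(\mu^-)-\phi_\ell(\mu^--\epsilon\zeta)\big]
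-\big[\phi_\ell(\mu^++\epsilon\zeta)-\phi_\ell(\mu^+)\big].
\]
All four points are within $O(\epsilon)$ of $\mu$, where $\phi$ is
differentiable. Therefore
\begin{equation}\label{eq:osc}
\lim_{\epsilon\to0}\limsup_\ell O_\ell(\epsilon)=0 .
\end{equation}

For $\theta\le\epsilon$, couple the untied pairs so that they lie in $S$. The
configurations at $\theta$ and at $0$ then both lie between the tied
configurations $\bd^-$ and $\bd^+$. For these,
$h_k^\pm(\tau,\tau)=2f_k(\bd^\pm)$. Applying Equation~(\ref{eq:sandwich}) to
each of the three terms in $C_\ell$ gives
$|C_\ell(\theta)-C_\ell(0)|\le6\,O_\ell(\epsilon)$. We now integrate
Equation~(\ref{eq:gain}) over $[0,\epsilon]$, and use $\Phi'\ge0$ on the rest
of the interval:
\[
C_\ell(0)\le6\,O_\ell(\epsilon)
+\frac{2\big(\phi_{\ell+1}(\mu)-\phi_\ell(\mu)\big)}{\epsilon\mu_*^2}.
\]
Letting $\ell\to\infty$ and then $\epsilon\to0$ proves that
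\begin{equation}\label{eq:nogain}
C_\ell(0)\to0 .
\end{equation}

\subsection{Concentration over the Spectrum}

The two halves of the tied model share $\bd$, so doubling cannot detect a
dependence of the cavity variance on $\bd$. Symmetry rules this out. In the
Hadamard case, double transitivity gives $\iota_{kl}\le\Lambda_\ell/(N-2)$ for
nonzero $k,l$, and $\iota_{k0}=\iota_{0k}\le\Lambda_\ell/(N-1)$. Hence
\begin{equation}\label{eq:smallinf}
\max_{k\ne l}\iota_{kl}\to0 .
\end{equation}
Appendix~\ref{app:fourier} proves the same in the Fourier case.

We now argue as in \citet{kahn88}. Let $D_lf_k$ be $f_k$ minus its average over
$d_l$. Then $|D_lf_k|\le b$, and $\|D_lf_k\|_1\le\iota_{kl}$ by monotonicity.
Let $\Pi_j$ project onto the terms of degree at most $j$ in the orthogonal
decomposition of $L^2(\mu^{\otimes N})$. Hypercontractivity states that
$\|\Pi_jg\|_2\le A^j\|g\|_{4/3}$, with $A$ depending only on $\mu_*$
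\citep[Chapter~10]{odonnell14}. A term of degree $j'$ in $f_k$ appears in
exactly $j'$ of the $D_lf_k$, so
\[
\Var f_k\le\sum_l\|\Pi_jD_lf_k\|_2^2+\frac1j\sum_l\|D_lf_k\|_2^2
\le A^{2j}\Lambda_\ell\big(b\max_l\iota_{kl}\big)^{1/2}+\frac{b\Lambda_\ell}j .
\]
Let $\ell\to\infty$ and then $j\to\infty$. Since $\E f_k$ is the same for all
$k\ne0$, we obtain
\begin{equation}\label{eq:conc}
\Var f_K(\bd)\to0,
\end{equation}
where the variance is over both $K$ and $\bd$.

\subsection{Sums and Differences}

By Parseval's identity, the second moment of $P$ has expectation $\E|x_n|^2$.
The laws $P,P'$ and their second moments are therefore jointly tight. Pass to a
further subsequence along which they converge in distribution, and use
Skorokhod's representation to make the convergence almost sure.

Mutual information is lower semicontinuous under weak convergence. By
Equations~(\ref{eq:sumdiff}) and~(\ref{eq:nogain}) and Fatou's lemma, $W+W'$
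and $W-W'$ are independent in the limit, for almost every $(P,P')$. The
Kac--Bernstein theorem states that two independent real variables with
independent sum and difference are Gaussian with equal variances
\citep{feller71}. Apply it to each linear functional of $W$ and $W'$, and
divide out the characteristic function of the noise. The limiting $P$ and $P'$
are then Gaussian with a common covariance $V$, which may be random or
degenerate.

In the Fourier case, rotating $P$ by a right angle does not change the joint
law of $(P,P')$. Thus $V$ equals its own rotation, and is a multiple of the
identity. In both cases we may write $V=v\mathbf I$.

The functional $J_s$ is continuous along weakly convergent sequences with
bounded second moments. This is because the densities of $\sqrt sX+z$ are
bounded, converge pointwise and have bounded second moments, so their entropies
converge. Moreover $J_s(P)$ is at most logarithmic in the second moment of $P$,
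so $J_s(P)^2$ is uniformly integrable. It follows that $J_s(P)$ and $J_s(P')$
both converge to $L_v(s)$ in $L^2$.

As $P$ and $P'$ are conditionally i.i.d.\ and
$\E[J_\tau(P)\mid K,\bd]=f_K(\bd)$, Equation~(\ref{eq:conc}) gives
\[
\Var J_\tau(P)=\tfrac12\E\big(J_\tau(P)-J_\tau(P')\big)^2+\Var f_K(\bd)\to0 .
\]
So $v$ is not random, and $G_\ell(s;\mu)=\E J_s(P)\to L_v(s)$. Finally
$f_k\le b$ implies $v\le v_0$. With Equation~(\ref{eq:gradconv}), this proves
Proposition~\ref{prop:gradient}.\qed

\section{From Cavities to the Free Energy}\label{sec:formula}

\subsection{Concavity}

So far we know that $\phi$ is concave in directions that move mass upwards.
Proposition~\ref{prop:gradient} extends this to every direction.

\begin{lemma}\label{lem:concave}
The function $\phi$ is concave on $\Delta$.
\end{lemma}

\begin{proof}
Work in the interior of $\Delta$, with derivatives in the sense of
distributions, and put $u=\partial_\tau\phi$. By Section~\ref{sec:basic},
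$\partial_s\partial_\tau\phi_\ell\le0$. Each $\partial_su$ is therefore a
nonpositive measure, and $u$ is locally of bounded variation.

Since $L_v(\tau)$ determines $v$ smoothly, Proposition~\ref{prop:gradient} says
that $\partial_s\phi=H_s(u)$ almost everywhere, for smooth functions $H_s$ on
$[0,b]$. Vol'pert's chain rule \citep[Theorem~3.96]{ambrosio00} states that
$\nabla(H_s\circ u)=\hat H_s\nabla u$ as measures, for a bounded Borel function
$\hat H_s$. It equals $H_s'$ at the approximate limit of $u$ away from the jump
set, and the difference quotient of $H_s$ on the jump set. Using it twice,
\[
\partial_{s'}\partial_s\phi=\hat H_s\,\partial_{s'}u
=\hat H_s\,\partial_\tau\partial_{s'}\phi
=\hat H_s\hat H_{s'}\,\partial_\tau u .
\]
As $\partial_\tau u\le0$, the Hessian is negative semidefinite. Concavity
extends to the boundary by continuity.
\end{proof}

\subsection{Tangent Planes}\label{sec:tangent}

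We can now dispense with the finite set $T$.

\begin{proposition}\label{prop:tangent}
For every law $\mu$ on $[0,\tau]$ there is a $v\in[0,v_0]$ such that
\begin{equation}\label{eq:tangent}
\phi(\nu)\le\phi(\mu)+\int L_v\,\dd(\nu-\mu)
\quad\text{for all laws $\nu$ on $[0,\tau]$.}
\end{equation}
\end{proposition}

\begin{proof}
Take grids $T_j$ with mesh tending to zero, and laws $\mu_j\to\mu$ on them at
which $\phi$ is differentiable and Proposition~\ref{prop:gradient} holds, with
values $v_j$. By Lemma~\ref{lem:concave}, the inequality holds for $\mu_j$,
$v_j$ and all laws on $T_j$. Choose a subsequence with $v_j\to v$, approximate
$\nu$ by laws on $T_j$, and use the continuity of $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Monotonicity was shown in Section~\ref{sec:doubling}. It remains to prove that
$\phi(\mu)=\min F$.

For the upper bound, let $\gamma>0$ and $\tau>\max(\gamma,\bar d)$, and apply
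Proposition~\ref{prop:tangent} at $\delta_\gamma$. Taking $\nu=\delta_s$ shows
that $i(s)-L_v(s)$ is largest at $s=\gamma$. Its derivative vanishes there, so
$e(\gamma)=v/(1+\gamma v)$, that is, $v=v_\gamma$. Taking $\nu=\mu$ now gives
$\phi(\mu)\le F(\gamma)$. This extends to $\gamma=0$ by continuity.

For the lower bound, apply the proposition at $\mu$ with $\nu=\delta_\gamma$:
\[
\phi(\mu)\ge i(\gamma)+\int L_v\,\dd\mu-L_v(\gamma)
\quad\text{for all }\gamma\in[0,\tau].
\]
If $v\ge v_\tau$, choose $\gamma$ with $v_\gamma=v$; the right side is then
$F(\gamma)$. If $v<v_\tau$, choose $\gamma=\tau$. For $s\le\tau$ the difference
$L_v(s)-L_v(\tau)$ is nonincreasing in $v$, so the right side is at least
$F(\tau)$.
\end{proof}

\section{Future Directions}

Three restrictions are built into the proof. The splitting of a tied model uses
Gaussian noise on the frequency side, so nonlinear measurements of $\hat\x$, as
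in phase retrieval, are not covered. The recursion needs repeated doubling,
which leaves Fourier transforms of prime length open. The spectrum has to be
random, and we do not know which deterministic spectra could replace it.

Our estimates also carry no rate, because they rest on the convergence of a
monotone sequence. It would be useful to know the order of $\log R$ for typical
data, and whether the cumulant corrections of \citet{opw13} capture it.

\appendix

\section{Influences in the Fourier Case}\label{app:fourier}

We prove Equation~(\ref{eq:smallinf}). By symmetry, $\iota_{kl}$ depends only
on the order $m=2^j$ of $k-l$ in $\mathbb Z_N$. There are $m/2$ elements of
that order, so $\iota_{kl}\le2\Lambda_\ell/m$. It thus suffices to show that
$\iota_{kl}\to0$ for each fixed $m$.

Divide the frequencies into $N/m$ blocks, the cosets of the subgroup of order
$m$. Independently with probability $\theta$, give all members of a block one
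common precision from $\mu$; otherwise give them independent precisions. Let
$\Psi(\theta)$ be the expected information. By iterating
Equation~(\ref{eq:butterfly}), a model in which all blocks are tied splits into
$m$ models of size $N/m$. Hence
$\Psi(0)-\Psi(1)=N(\phi_\ell-\phi_{\ell-j})(\mu)$.

All blocks are alike under translation, so Lemma~\ref{lem:gap} gives
\[
-\Psi'(\theta)\ge\frac Nm\,\mu_*^m\,\iota(\theta)\ge0 .
\]
Here $\iota(\theta)$ is the mean of the bracket in that lemma, for the
coordinates $k,l$ of their block and with $\rho\sim\mu^{\otimes(m-2)}$. In
particular $\iota(0)=\iota_{kl}$.

Let $\epsilon\le\frac12$ and $\theta\le\epsilon^m$. A block lies inside the set
$S$ of Section~\ref{sec:stability} with probability $\epsilon^m$, so the tied
blocks can be coupled to lie inside $S$. Let $h^\pm$ be the increases due to
the block of $k$ when the outside precisions are those of $\bd^\pm$.
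Equation~(\ref{eq:sandwich}) gives
\[
|\iota(\theta)-\iota(0)|\le4\,\E\,(h^--h^+)(\tau,\dots,\tau).
\]
Raise the $m$ precisions one at a time. This writes
$(h^--h^+)(\tau,\dots,\tau)$ as a sum of $m$ terms
$f_{k'}(\bd^-)-f_{k'}(\bd^+)$, in each of which the block is held at a fixed
pattern of $0$'s and $\tau$'s. The event that $\bd$ shows this pattern and that
$S$ misses the block has probability at least $(\mu_*/2)^m$, and is independent
of everything outside the block. As $f_{k'}(\bd^-)\ge f_{k'}(\bd^+)$ always,
each term has mean at most $(2/\mu_*)^mO_\ell(\epsilon)$.

Integrating over $\theta\in[0,\epsilon^m]$ now yields
\[
\iota_{kl}\le4m\Big(\frac2{\mu_*}\Big)^mO_\ell(\epsilon)
+\frac{m\,(\phi_\ell-\phi_{\ell-j})(\mu)}{(\epsilon\mu_*)^m}.
\]
Let $\ell\to\infty$ and then $\epsilon\to0$, using
Equation~(\ref{eq:osc}).\qed

\section{The Mean Squared Error}\label{app:mmse}

We prove Theorem~\ref{thm:mmse}. From here on the model is regular, $\gamma$ is
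the minimizer, $e=e(\gamma)$ and $v=v_\gamma>0$. We use the \emph{envelope
rule}: under a perturbation of $F$ that is continuously differentiable in its
parameters, $\min F$ changes to first order by the change in $F(\gamma)$. It
applies because the perturbed minimizers stay in a compact set and so converge
to $\gamma$.

Write $\partial G_\ell(s;\mu)/\partial s=\frac\kappa2M_\ell(s)$. By
Equation~(\ref{eq:partial}), $\kappa M_\ell(s)$ is the mean squared error for
$\hat x_K$ given $d_K=s$. The total error per site is therefore
$\kappa\int M_\ell\,\dd\mu$. Equation~(\ref{eq:immse}) applies with the cavity
law in place of the site. It shows that $1/M_\ell(s)-s$ is nondecreasing. It
also shows that the $M_\ell$ are uniformly Lipschitz, because
$\hat x_k-\E[\hat x_k\mid\bt]$ has a bounded fourth moment. Let $M$ be any
locally uniform subsequential limit, and put
$Q(s)=\frac\kappa2\int_0^sM-L_v(s)$.

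If $\nu$ and $\mu$ are stochastically ordered, concavity gives
\[
\phi_\ell(\mu+\epsilon(\nu-\mu))\le\phi_\ell(\mu)
+\epsilon\int G_\ell\,\dd(\nu-\mu).
\]
Theorem~\ref{thm:free} and the envelope rule turn this into
$\int Q\,\dd(\nu-\mu)\ge0$. We may obtain $\nu$ by moving the mass near any
point of the support of $\mu$ to any other point. Hence every point of the
support minimizes $Q$ on $[0,\infty)$.

At a support point $s_0>0$ this gives $Q'(s_0)=0$, that is,
$M(s_0)=v/(1+s_0v)$. Suppose that $0$ is also in the support, so that
$Q(0)=Q(s_0)$. The monotonicity of $1/M(s)-s$ implies $Q'\ge0$ on $[0,s_0]$.
So $Q'$ vanishes there, and $M(0)=v$. We conclude that
\begin{equation}\label{eq:M}
M_\ell(s)\to\frac v{1+sv}\quad\text{uniformly on the support of $\mu$.}
\end{equation}
Theorem~\ref{thm:mmse} follows from Equation~(\ref{eq:se}).\qed

\section{Marginals and the EP Partition Function}\label{app:marginals}

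We prove Theorem~\ref{thm:ep}, so now $\kappa=1$ and $\m=\E[\x\mid Y]$. An
overbar denotes an average over $n$. Equations~(\ref{eq:se}) and~(\ref{eq:M}),
together with $\y-\B\m=\E[\z\mid Y]$, give
\begin{equation}\label{eq:traces}
\frac1N\E\tr\big[\B\Cov(\x\mid Y)\B^T\big]\to\gamma e,\qquad
\frac1N\E\big|\B^T(\y-\B\m)\big|^2\to\gamma(1-\gamma e).
\end{equation}

\subsection{Concentration of $\log Z$}\label{app:conc}

We show that $\Var\log Z=O(N)$. The independent inputs are the pairs
$(t_n,x_n)$ and $(d_k,z_k)$. By the Efron--Stein inequality, it suffices to
find for each pair a variable $Z'$ that does not depend on it and has
$\E\log^2(Z/Z')=O(1)$.

For $(d_k,z_k)$, let $Z'$ omit the $k$th factor of $f_0$. By Jensen's
inequality,
\[
0\ge\log(Z/Z')\ge-\tfrac12\big\langle(y_k-\sqrt{d_k}X)^2\big\rangle,
\]
where $X$ is drawn from the cavity law. The right side has a bounded second
moment, since $\hat x_k-\E[\hat x_k\mid\bt]$ has a bounded fourth moment.

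For $(t_n,x_n)$, let $Z'$ have $\delta_{x_n}$ in place of $t_n$. It depends on
$\y$ only through $\y-x_n\mathbf b_n$, where $\mathbf b_n$ is column $n$ of
$\B$. The likelihood ratio $Z/Z'$ has mean one, which controls the positive
part of its logarithm. For the negative part, Jensen's inequality gives
\[
\log\frac Z{Z'}\ge-\int\Big[(x_n-x)\,\mathbf b_n^T\E[\z\mid Y,x_n]
+\tfrac12|\mathbf b_n|^2(x_n-x)^2\Big]t_n(\dd x),
\]
and the right side again has a bounded second moment. The same proof works if
every frequency is observed twice.

\subsection{Moving Noise into the Sites}

Fix $0<\sigma^2<1/\bar d$. We can write
$\z=\sigma\B\boldsymbol\xi+\tilde\z$, where $\boldsymbol\xi$ is standard
Gaussian and $\tilde\z$ is independent of it, with variances $1-\sigma^2d_k$.
The same data then form a model of Section~\ref{sec:model} for
$\tilde\x=\x+\sigma\boldsymbol\xi$, with precisions $d_k/(1-\sigma^2d_k)$.

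Split the noise of the scalar model in the same way. For any
$\gamma<1/\sigma^2$, its output $r$ observes $\tilde x$ at precision
$\tilde\gamma=\gamma/(1-\sigma^2\gamma)$. Then
$\tilde i(\tilde\gamma)=i(\gamma)-\frac12\log(1-\sigma^2\gamma)$. Also
$\tilde v_{\tilde\gamma}=v_\gamma+\sigma^2$, because $v_\gamma+1/\gamma$ is the
inverse Fisher information of $r$ given $t$. Substitution in
Equation~(\ref{eq:F}) shows that $\tilde F(\tilde\gamma)-F(\gamma)$ is
constant. The new model is therefore regular, with the same scalar output $r$
at its minimizer.

This splitting makes the cavity field a posterior expectation. Since
$\E[\boldsymbol\xi\mid Y]=\sigma\B^T(\y-\B\m)$,
\begin{equation}\label{eq:field}
r_n^\circ:=m_n+\frac{[\B^T(\y-\B\m)]_n}\gamma
=\E\Big[x_n+\frac{\xi_n}{\sigma\gamma}\Bigm|Y\Big].
\end{equation}
In the scalar model, likewise, $r=\E[x+\xi/(\sigma\gamma)\mid t,r]$.

For a function $f(x,\xi,t)$ we write $f^{(n)}=f(x_n,\xi_n,t_n)$ and
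$T_f(t,r)=\E[f\mid t,r]$. In every conditional expectation below, $f$ may be
replaced by $\E[f\mid\tilde x,t]$.

\subsection{Probing the Marginals}\label{app:probe}

Let $f(\tilde x,t)$ satisfy $|f|\le\frac12$. Attach to each site a sign $w_n$
with $\E[w_n\mid\tilde x_n,t_n]=f^{(n)}$, drawn independently given
$(\tilde\x,\bt)$. Reveal each $\tilde x_n$ with probability $\epsilon$, and
each $w_n$ with probability $\epsilon'$. This only changes the law of the
sites. So Theorem~\ref{thm:free} gives the limit $\Theta(\epsilon,\epsilon')$
of the information $\Theta_\ell(\epsilon,\epsilon')$ that $\y$ carries about
$\tilde\x$, per site and given what was revealed.

By the envelope rule, $\Theta$ is differentiable at the origin. By
Equation~(\ref{eq:se}), a change in the error function does not affect the last
expression in Equation~(\ref{eq:F}) to first order. Hence
$\partial_{\epsilon'}\Theta(0,0)=-I(w;r\mid t)$.

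At finite size,
$\partial_{\epsilon'}\Theta_\ell=-(1-\epsilon)a_\ell(\epsilon,\epsilon')$. Here
$a_\ell$ is the average information about $w_n$, given $t_n$, that is contained
in $Y$ and in what was revealed at the other sites. It is nondecreasing in
$\epsilon'$, and $a_\ell(\epsilon,0)\ge a_\ell(0,\epsilon)$ by data processing.
Therefore
\[
\frac{\Theta_\ell(0,0)-\Theta_\ell(0,\epsilon)}\epsilon\le a_\ell(\epsilon,0)
\le\frac{\Theta_\ell(\epsilon,0)-\Theta_\ell(\epsilon,\epsilon)}
{\epsilon(1-\epsilon)}.
\]
In the rest of this subsection, limits are taken as $\ell\to\infty$ and then
$\epsilon\to0$. Both bounds tend to $I(w;r\mid t)$.

Let $Y^\epsilon$ consist of $Y$ and the revealed $\tilde x_n$. A sign with mean
$u$ has entropy $\log2-\chi(u)$, where
$\chi(u)=\sum_{j\ge1}u^{2j}/(2j(2j-1))$. We have thus shown that
\begin{equation}\label{eq:chi}
\E\,\overline{\chi(\E[f^{(n)}\mid Y^\epsilon])}\to\E\,\chi(T_f(t,r)).
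\end{equation}
Applying this to small multiples of $f+c$, for constants $c$, identifies all
moments. For a uniformly random $n$, therefore, $\E[f^{(n)}\mid Y^\epsilon]$
converges in law to $T_f(t,r)$.

By linearity the convergence holds jointly for several functions. By
approximation it holds for square integrable ones, and the squares of the
conditional expectations are uniformly integrable. As $f$ may be any bounded
function of $t$, whose law is fixed, test functions may depend measurably on
$t_n$ and continuously on the conditional expectations.

We now remove the revealed values. For $f=x$ and $f=\xi$, the mean square of
$\E[f^{(n)}\mid Y^\epsilon]$ tends to $\E x^2-e$ and to
$\sigma^2\gamma(1-\gamma e)$ respectively. By Theorem~\ref{thm:mmse} and
Equation~(\ref{eq:traces}), the mean square of $\E[f^{(n)}\mid Y]$ has the same
limits. By Pythagoras' theorem and Equation~(\ref{eq:field}), the field
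$r_n^\epsilon=\E[x_n+\xi_n/(\sigma\gamma)\mid Y^\epsilon]$ satisfies
$\E\,\overline{(r_n^\epsilon-r_n^\circ)^2}\to0$.

For bounded $f$, the function $T_f$ is continuous in $r$. The joint convergence
above gives $\E[f^{(n)}\mid Y^\epsilon]-T_f(t_n,r_n^\epsilon)\to0$ in mean
square, and we may replace $r_n^\epsilon$ by $r_n^\circ$. Since
$T_f(t_n,r_n^\circ)$ is a function of $Y$, conditioning on $Y$ yields
\begin{equation}\label{eq:marg}
\E\,\overline{\big(\E[f^{(n)}\mid Y]-T_f(t_n,r_n^\circ)\big)^2}\to0 .
\end{equation}
In particular, Equation~(\ref{eq:chi}) and its consequences hold with $Y$ in
place of $Y^\epsilon$.

\subsection{Self-Averaging}

We use one observation twice. Let $S_\ell(Y)\ge0$ have mean tending to $S$.
Suppose that for each $\epsilon>0$ there are extra observations whose
information about the latent variables, at fixed $Y$, is at most
$\epsilon NS_\ell(Y)$. Suppose also that this information, divided by $N$,
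converges in probability to a constant $\epsilon S+o(\epsilon)$. Then
$S_\ell\ge S-o(1)$ in probability, and hence $S_\ell\to S$ in $L^1$.

In both applications the information at fixed $Y$ is the conditional
expectation of a sum of independent terms plus a difference of two log
partition functions. It concentrates by Appendix~\ref{app:conc}, and its limit
is given by Theorem~\ref{thm:free} and the envelope rule.

First reveal each $w_n$ with probability $\epsilon$. The signs are
conditionally independent, so we may take
\[
S_\ell=\overline{\E[\chi(f^{(n)})\mid Y]-\chi(\E[f^{(n)}\mid Y])},\qquad
S=I(w;\tilde x\mid t,r).
\]
The first term of $S_\ell$ converges by the law of large numbers. Hence
$\overline{\chi(\E[f^{(n)}\mid Y])}$ converges in probability, and the
convergence in Appendix~\ref{app:probe} holds for empirical averages over $n$,
in probability.

Next observe $\sqrt\epsilon\,\B\x+\z'$, with fresh standard Gaussian noise
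$\z'$. The Gaussian upper bound on mutual information allows
$S_\ell=\frac1{2N}\tr[\B\Cov(\x\mid Y)\B^T]$, and $S=\gamma e/2$ by
Equation~(\ref{eq:traces}). Consequently, in probability,
\begin{equation}\label{eq:resid}
\frac1N|\y-\B\m|^2=\frac1N\E\big[|\z|^2\bigm|Y\big]-2S_\ell\to1-\gamma e .
\end{equation}

\subsection{The Three Limits}

By the law of large numbers and Equation~(\ref{eq:se}), $e_N\to e$ and
$\gamma_N\to\gamma$. Hence $\overline{(r_n-r_n^\circ)^2}\to0$, and the second
claim of Theorem~\ref{thm:ep} follows from Equation~(\ref{eq:marg}).

The empirical law of $(t_n,r_n,m_n)$ converges to that of
$(t,r,\E[x\mid t,r])$. The tilt in Equation~(\ref{eq:tilted}) is a decreasing
function of $(x-r_n)^2$, so
$\langle(x-r_n)^2\rangle_{q_n}\le\int(x-r_n)^2t_n(\dd x)$. By Jensen's
inequality, the same integral controls the $n$th term of the first sum in
Equation~(\ref{eq:zep}). These bounds give the uniform integrability needed to
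pass to the limit in the tilted means, variances and log normalizers. In the
scalar model the tilted distribution is the posterior, which has mean
$\E[x\mid t,r]$ and average variance $e$. This proves the first claim.

Finally, divide Equation~(\ref{eq:zep}) by $N$, and use
Equation~(\ref{eq:resid}). Its four terms converge to
\[
-i(\gamma)-\frac12,\qquad\frac{1-\gamma e}2,\qquad-\frac{1-\gamma e}2,\qquad
-\frac12\int\log\big(1+(s-\gamma)e\big)\,\mu(\dd s).
\]
Their sum is $-F(\gamma)-\frac12$. By Theorem~\ref{thm:free} and
Appendix~\ref{app:conc}, this is also the limit of $N^{-1}\log Z$, which proves
the third claim.\qed

\begin{thebibliography}{99}\small

\bibitem[Ambrosio et~al.(2000)]{ambrosio00}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem[Ar{\i}kan(2009)]{arikan09}
E.~Ar{\i}kan. Channel polarization: A method for constructing
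capacity-achieving codes for symmetric binary-input memoryless channels.
\emph{IEEE Transactions on Information Theory}, 55, 2009.

\bibitem[Barbier et~al.(2018)]{barbier18}
J.~Barbier, N.~Macris, A.~Maillard, and F.~Krzakala. The mutual information in
random linear estimation beyond i.i.d.\ matrices. In \emph{IEEE International
Symposium on Information Theory}, 2018.

\bibitem[Barbier et~al.(2020)]{barbier20}
J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala. Mutual information and
optimality of approximate message-passing in random linear estimation.
\emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Chen et~al.(2022)]{chen22}
H.-B.~Chen, J.-C.~Mourrat, and J.~Xia. Statistical inference of finite-rank
tensors. \emph{Annales Henri Lebesgue}, 5, 2022.

\bibitem[Donoho and Tanner(2009)]{donoho09}
D.~Donoho and J.~Tanner. Observed universality of phase transitions in
high-dimensional geometry, with implications for modern data analysis and
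signal processing. \emph{Philosophical Transactions of the Royal Society A},
367, 2009.

\bibitem[Dudeja et~al.(2023)]{dudeja23}
R.~Dudeja, Y.~M.~Lu, and S.~Sen. Universality of approximate message passing
with semirandom matrices. \emph{Annals of Probability}, 51, 2023.

\bibitem[Dudeja et~al.(2024)]{dudeja24}
R.~Dudeja, S.~Sen, and Y.~M.~Lu. Spectral universality in regularized linear
regression with nearly deterministic sensing matrices.
\emph{IEEE Transactions on Information Theory}, 70, 2024.

\bibitem[Fan et~al.(2026)]{fan26}
Z.~Fan, T.~Misiakiewicz, L.~Wang, and G.~G.~Wen. Dynamical mean-field limit and
replica-symmetric free energy for the orthogonally-invariant SK model.
arXiv:2607.10102, 2026.

\bibitem[Feller(1971)]{feller71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications},
volume~II. Wiley, second edition, 1971.

\bibitem[Geng and Nair(2014)]{geng14}
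Y.~Geng and C.~Nair. The capacity region of the two-receiver Gaussian vector
broadcast channel with private and common messages.
\emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem[Guo et~al.(2005)]{guo05}
D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square
error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51,
2005.

\bibitem[Kahn et~al.(1988)]{kahn88}
J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean
functions. In \emph{Foundations of Computer Science}, 1988.

\bibitem[Kudekar et~al.(2017)]{kudekar17}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and
R.~Urbanke. Reed--Muller codes achieve capacity on erasure channels.
\emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[Li et~al.(2024)]{li24}
Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu. Random linear estimation with
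rotationally-invariant designs: Asymptotics at high temperature.
\emph{IEEE Transactions on Information Theory}, 70, 2024.

\bibitem[Minka(2001)]{minka01}
T.~P.~Minka. Expectation propagation for approximate Bayesian inference. In
\emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem[Montanari(2008)]{montanari08}
A.~Montanari. Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[O'Donnell(2014)]{odonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem[Opper and Winther(2001)]{opper01}
M.~Opper and O.~Winther. Adaptive and self-averaging
Thouless--Anderson--Palmer mean-field theory for probabilistic modeling.
\emph{Physical Review E}, 64:056131, 2001.

\bibitem[Opper and Winther(2005)]{opper05}
M.~Opper and O.~Winther. Expectation consistent approximate inference.
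\emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem[Opper et~al.(2013)]{opw13}
M.~Opper, U.~Paquet, and O.~Winther. Perturbative corrections for approximate
inference in Gaussian latent variable models.
\emph{Journal of Machine Learning Research}, 14:2857--2898, 2013.

\bibitem[Payar\'o and Palomar(2009)]{payaro09}
M.~Payar\'o and D.~P.~Palomar. Hessian and concavity of mutual information,
differential entropy, and entropy power in linear vector Gaussian channels.
\emph{IEEE Transactions on Information Theory}, 55, 2009.

\bibitem[Rangan et~al.(2019)]{rangan19}
S.~Rangan, P.~Schniter, and A.~K.~Fletcher. Vector approximate message passing.
\emph{IEEE Transactions on Information Theory}, 65, 2019.

\bibitem[Reeves and Pfister(2019)]{reeves19}
G.~Reeves and H.~D.~Pfister. The replica-symmetric prediction for random linear
estimation with Gaussian matrices is exact.
\emph{IEEE Transactions on Information Theory}, 65, 2019.

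\bibitem[Takeda et~al.(2006)]{takeda06}
K.~Takeda, S.~Uda, and Y.~Kabashima. Analysis of CDMA systems that are
characterized by eigenvalue spectrum. \emph{Europhysics Letters}, 76, 2006.

\bibitem[Tchen(1980)]{tchen80}
A.~H.~Tchen. Inequalities for distributions with given marginals.
\emph{Annals of Probability}, 8, 1980.

\bibitem[Tulino et~al.(2010)]{tulino10}
A.~M.~Tulino, G.~Caire, S.~Shamai, and S.~Verd\'u. Capacity of channels with
frequency-selective and time-selective fading.
\emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Tulino et~al.(2013)]{tulino13}
A.~M.~Tulino, G.~Caire, S.~Verd\'u, and S.~Shamai. Support recovery with
sparsely sampled free random matrices.
\emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[Wang et~al.(2024)]{wang24}
T.~Wang, X.~Zhong, and Z.~Fan. Universality of approximate message passing
algorithms and tensor networks. \emph{Annals of Applied Probability}, 34, 2024.

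\end{thebibliography}
\end{document}
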